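# A One-Identity Proof of the Equivalence of Two MIP Models for Barge Container Ship Routing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Alfandari, Davidović, Furini, Ljubić, Maraš and Martin gave two mixed integer programming models for routing a barge container ship. One has a variable for the empty containers sent between each pair of port visits. The other records only the numbers loaded and unloaded at each visit. Their equivalence theorem says that, with the same storage and leasing costs in both objectives, a solution of either model yields a solution of the other with the same profit. We prove this theorem, for fractional and for integer solutions, from a single identity that counts the empty containers on board. The proof needs no auxiliary network, no flow theorem and no particular unloading order. It also closes a gap in the original argument and shows that one family of constraints of the second model is redundant.

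*Keywords:* Integer Linear Programming, Barge Container Ship Routing, Empty Container Repositioning, Projection

## 1. Introduction

A barge line carries unequal amounts of cargo upstream and downstream, so containers accumulate in some ports and run short in others. The operator can store and lease containers, or move empty ones on the ship. The Barge Container Shipping Problem (BCSP) of Alfandari et al. [2] combines this decision with the choice of ports, cargo and turnaround time. Two of its features matter here:

1. The possible visits have a fixed order, first upstream and then downstream.
2. An empty container may travel from any visit to any later one. Its cost and its handling time are each the sum of a loading term and an unloading term.

Two models are proposed in [2]. For $n$ ports, model $M_1$ describes the empty containers by $\Theta(n^2)$ arc variables, and model $M_2$ by $\Theta(n)$ node variables. Theorem 3 of [2] states that the models are equivalent. It is the result that makes the smaller model valid and gives it the same linear programming (LP) bound as the larger one.

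*Contributions.* We derive the whole theorem from one identity: the empty containers on board, counted by origin, add up to the number loaded minus the number unloaded. Applied to a complete shipping plan, the identity gives the capacity constraints and the additional constraints of $M_2$. Applied to a partial plan, it shows that the plan can be continued, whatever choices were made earlier. The identity is familiar from passenger transport (see Section 2). Our contribution is the reduction of the theorem to it. The models are those of [2], except that we restore a storage and leasing term omitted from the printed objective of $M_2$.

Section 2 discusses earlier arguments, and Section 3 fixes the notation. Section 4 contains the models and the proof, and Section 5 concludes. Equation and theorem numbers quoted from [2] refer to the authors' manuscript.

## 2. Related Work

*Route design with empty containers.* Routing a container ship through ports in a given order goes back to Rana and Vickson [10]. Empty containers were included by Shintani et al. [11], and barge services were studied in [3, 9]. We know of no published proof of the equivalence of $M_1$ and $M_2$ other than the one in [2].

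*Arguments based on flows.* The proof in [2] passes from $M_1$ to $M_2$ by several separate summations. For the converse, it builds a network with three nodes per visit and asserts that a feasible circulation exists because total supply equals total demand. That condition is not sufficient. For example, unloading one container at the first visit and loading one at the second balances the totals, but no shipping plan does this. Model $M_2$ does exclude the example, through inequalities that this step of [2] never uses. The argument could be completed with a feasibility theorem such as Gale's [5], followed by a verification of its cut conditions.

*Greedy rules.* Recovering arc values from node totals is a transportation problem with forbidden cells, for which greedy methods are classical [1, 7]. The northwest corner rule, which here means first in, first out, gives an elementary alternative to the circulation. One verifies that its matrix has the required row and column sums and that it avoids the forbidden cells. The opposite implication and the capacity constraints then need their own calculation. In the proof below, no rule is fixed, forbidden cells never appear, and one calculation serves for both implications and for the capacities.

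*Boarding and alighting counts.* The closest ideas come from the estimation of origin–destination matrices of bus routes. Li [8] models alighting stop by stop from among the passengers on board, and Hazelton [6] uses this model to sample matrices with given counts. Chen, Cheng and Sun [4, Section 3] write down the numbers on board by origin and their relation to the total load, and they also discuss first-on-first-off and last-on-first-off matrices. Our identity (17) and our visit-by-visit construction are this same bookkeeping, and we do not claim them as new. No result from these papers is used in the proof.

## 3. Notation and Problem Definition

Let $N=\{1,\dots,n\}$ be the ports, let $m=2n-1$, and let $\bar N=\{1,\dots,m\}$ be the possible visits in sailing order. Port $i$ corresponds to visits $i$ and $\bar i=2n-i$. Full containers use the arcs
$$A^f=\{(i,j): i<j\le n \text{ or } n\le i<j\},$$
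and empty containers use all arcs $(i,j)$ with $i<j$. Indices range over $\bar N$ unless stated otherwise, and empty sums are zero.

The ship has capacity $C$. At visit $i$, loading an empty container costs $L^e_i$ and takes time $\tilde T^l_i$. Unloading one costs $U^e_i$ and takes time $\tilde T^u_i$.

Both models contain the nonnegative variables $u=(x,\chi,z,s,l,w,h)$, where:

- $x_i$ indicates that visit $i$ is made, and $\chi_i$ that the ship turns at port $i$;
- $z_{ij}$ is the number of full containers sent on $(i,j)\in A^f$;
- $s_i$ and $l_i$ are the numbers of containers stored and leased at port $i$;
- $w$ is the turnaround time in weeks, and $h$ is the idle time in hours.

Let $\mathcal U$ be the set of vectors $u$ satisfying the constraints common to the two models:
$$
\begin{aligned}
&\textstyle\sum_{i\in N}\chi_i=1,\qquad w_{\min}\le w\le w_{\max},\qquad h\le H_I,\\
&\chi_i\le x_i,\quad \chi_i\le x_{\bar i},\quad \chi_i+x_j\le 1 && (i\in N,\ i<j<\bar i),\\
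&z_{ij}\le \bar D_{ij}x_i,\quad z_{ij}\le \bar D_{ij}x_j && ((i,j)\in A^f).
\end{aligned}
$$
The two constraints $\chi_i\le x_i$ and $\chi_i\le x_{\bar i}$ apply to every $i\in N$, including $i=n$. Here $\bar D_{ij}$ is the demand, and $w_{\min},w_{\max},H_I$ are given bounds. In the integer models, $x,\chi$ are binary and $z,w,h$ are integer. In the LP relaxations these requirements are relaxed as usual.

The parts of the profit and of the voyage time that do not concern the handling of empty containers are
$$
\begin{aligned}
\pi(u)&=\sum_{A^f}\bar P_{ij}z_{ij}-\sum_iF_ix_i+\sum_{i<n}F_i\chi_i-\sum_{i\in N}(S_is_i+L_il_i+K_i\chi_i)-\mathtt{wcc}\,w-C_Ih,\\
\tau(u)&=\sum_{i\in N}T_i\chi_i+\sum_{A^f}\bar T_{ij}z_{ij}+\sum_i\bar T_ix_i-\sum_{i<n}\bar T_i\chi_i .
\end{aligned}
$$
Their coefficients are the revenue, cost and time data of [2]. The proof uses no property of $\mathcal U$, $\pi$ or $\tau$.

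Finally, $z^{out}_i$ and $z^{in}_i$ denote the sums of $z$ over the arcs of $A^f$ leaving and entering $i$, and $Z_k$ is the sum over the arcs $(i,j)\in A^f$ with $i\le k<j$. The BCSP is to maximize the profit subject to the capacity, container balance and time constraints stated next.

## 4. The Two MIP Models and Their Equivalence

### 4.1. The Model with Arc Variables

Let $y_{ij}\ge0$ be the number of empty containers sent from $i$ to $j>i$, and put
$$\Delta_i=z_i^{out}-z_i^{in}+\sum_{j>i}y_{ij}-\sum_{j<i}y_{ji}.$$
Model $M_1$, which is (10)–(28) of [2], has $u\in\mathcal U$ and reads
$$\max\ \pi(u)-\sum_{i<j}(L_i^e+U_j^e)\,y_{ij}\tag{1}$$
$$z_i^{out}+\sum_{j>i}y_{ij}\le Cx_i,\qquad z_i^{in}+\sum_{j<i}y_{ji}\le Cx_i\qquad(i\in\bar N)\tag{2}$$
$$\Delta_i+\Delta_{\bar i}=l_i-s_i\qquad(i\in N)\tag{3}$$
$$168w-h\le\tau(u)+\sum_{i<j}(\tilde T^l_i+\tilde T^u_j)\,y_{ij}\le168w\tag{4}$$
$$Z_k+\sum_{i\le k<j}y_{ij}\le C\qquad(1\le k<m).\tag{5}$$
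In the integer model, $y$ is integer.

### 4.2. The Model with Node Variables

Model $M_2$ replaces $y$ by variables $y^{in}_i,y^{out}_i\ge0$, the numbers of empty containers unloaded and loaded at visit $i$. Their intended relation to $y$ is
$$y_j^{in}=\sum_{i<j}y_{ij}\qquad(j\in\bar N),\tag{6}$$
$$y_i^{out}=\sum_{j>i}y_{ij}\qquad(i\in\bar N).\tag{7}$$
Put $\Delta'_i=z_i^{out}-z_i^{in}+y_i^{out}-y_i^{in}$ and
$$q_k=\sum_{i<k}(y_i^{out}-y_i^{in})\qquad(1\le k\le m+1).\tag{8}$$
Model $M_2$, which is (31)–(40) of [2], has $u\in\mathcal U$ and reads
$$\max\ \pi(u)-\sum_i(L_i^ey_i^{out}+U_i^ey_i^{in})\tag{9}$$
$$z_i^{out}+y_i^{out}\le Cx_i,\qquad z_i^{in}+y_i^{in}\le Cx_i\qquad(i\in\bar N)\tag{10}$$
$$\Delta'_i+\Delta'_{\bar i}=l_i-s_i\qquad(i\in N)\tag{11}$$
$$168w-h\le\tau(u)+\sum_i(\tilde T^l_iy_i^{out}+\tilde T^u_iy_i^{in})\le168w\tag{12}$$
$$Z_k+q_{k+1}\le C\qquad(1\le k<m)\tag{13}$$
$$y_k^{in}\le q_k\qquad(k\in\bar N)\tag{14}$$
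$$y_k^{out}\le\sum_{j>k}(y_j^{in}-y_j^{out})\qquad(k\in\bar N)\tag{15}$$
$$q_{m+1}=0.\tag{16}$$
In the integer model, $y^{in}$ and $y^{out}$ are integer.

The objective (31) printed in [2] lacks the term $-\sum_{i\in N}(S_is_i+L_il_i)$. This is a misprint: the proofs of Theorem 3 and Proposition 1 there both treat the term as present, and the objective values could not agree in general without it. We have included it in $\pi$.

### 4.3. Equivalence of the Models

**Theorem 1** (Theorem 3 of [2]). *The following statements hold for the LP relaxations, and also for the integer models.*

*(i) If $(u,y)$ is feasible for $M_1$, then (6)–(7) define a feasible solution $(u,y^{in},y^{out})$ of $M_2$ with the same objective value.*

*(ii) If $(u,y^{in},y^{out})$ is feasible for $M_2$, then there is a $y$ satisfying (6)–(7) such that $(u,y)$ is feasible for $M_1$ with the same objective value.*

*Proof.* Let $1\le k\le m+1$, and suppose that numbers $y_{ij}$, $i<j<k$, satisfy (6) for all $j<k$. For $i<k$, let
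$$r_{ik}=y_i^{out}-\sum_{j:\,i<j<k}y_{ij}$$
be the amount loaded at $i$ that is still on board on arrival at $k$. Summing over $i$ and using (6) gives
$$\sum_{i<k}r_{ik}=q_k.\tag{17}$$

If (6) and (7) hold throughout, then $r_{ik}=\sum_{j\ge k}y_{ij}$, and (17) reads
$$q_k=\sum_{i<k\le j}y_{ij}.\tag{18}$$
In that case (5) and (13) are the same constraints, and substituting (6)–(7) into (9)–(12) gives (1)–(4). It remains to show that a nonnegative $y$ satisfying (6)–(7) exists exactly when (14)–(16) hold, and that integrality can be preserved.

*(i) From $M_1$ to $M_2$.* The totals (6)–(7) are nonnegative, and they are integer if $y$ is. For $k\le m$, the terms of (18) with $j=k$ add up to $y_k^{in}$, which gives (14). For $k=m+1$ the sum is empty, which gives (16). By (8) and (16), the right side of (15) equals $q_{k+1}=q_k+y_k^{out}-y_k^{in}$, so (15) is (14) again.

*(ii) From $M_2$ to $M_1$.* We treat the visits $k=1,\dots,m$ in turn. On arrival at $k$, we maintain that (6) holds for $j<k$ and that $r_{ik}\ge0$ for $i<k$. For $k=1$ this is vacuous.

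By (17) and (14), the amounts $r_{ik}$ add up to at least $y_k^{in}$. So we can unload $y_k^{in}$ from them: choose any numbers $0\le y_{ik}\le r_{ik}$, $i<k$, with sum $y_k^{in}$. If the totals are integers, choose integers. Now (6) holds for $j=k$ as well, and
$$r_{i,k+1}=r_{ik}-y_{ik}\ge0\quad(i<k),\qquad r_{k,k+1}=y_k^{out}\ge0 .$$

After the last visit, the nonnegative numbers $r_{i,m+1}$ have sum $q_{m+1}=0$, by (17) and (16). Hence all of them are zero, and this is (7). □

**Corollary 1.** *Models $M_1$ and $M_2$ have the same optimal value, and so do their LP relaxations. Deleting the $2n-1$ constraints (15) changes neither the feasible set of $M_2$ nor that of its relaxation.*

*Proof.* The first claim is immediate from Theorem 1. For the second, the derivation of (15) in part (i) uses only (8), (14) and (16). □

**Remark 1.** The construction in (ii) produces every nonnegative $y$ with the given totals, because any such $y$ satisfies $y_{ik}\le\sum_{j\ge k}y_{ij}=r_{ik}$. In general there is more than one. For instance, the plans $y_{13}=y_{24}=1$ and $y_{14}=y_{23}=1$, with all other entries zero, have the same totals. Thus (6)–(7) map the solutions of $M_1$ onto those of $M_2$, but the map need not be a bijection.

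### 4.4. Unsplittable Demand

In the unsplittable variant of [2], each $z_{ij}$ is replaced by $\bar D_{ij}b_{ij}$, with $b_{ij}$ binary in the integer model and $0\le b_{ij}\le1$ in the relaxation. This changes only the set $\mathcal U$. Since the proof leaves $u$ untouched and uses no property of $\mathcal U$, Theorem 1 and Corollary 1 hold for this variant too. They also remain true after any further constraint on $u$ alone is added to both models.

## 5. Conclusion

The equivalence of the two barge routing models follows from counting the empty containers on board. Constraint (14) says that the ship always has enough of them to unload, and constraint (16) says that none remain at the end. These two conditions allow any choice of containers at each visit, so arc values can be recovered from node totals in one pass along the route.

The argument relies on the two features listed in Section 1. It does not cover handling costs or times that depend jointly on origin and destination, or restrictions on the pairs of visits between which empty containers may move.
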